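# A Particle Ceiling for Approximate Bayesian Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian Fusion (ABF) combines subposteriors by sequential Monte Carlo, using the trapezium rule to compute its weights. Its error bound assumes that the potentials in these weights are bounded below, but much of its appeal lies in models where they are not. We study how far the guarantee can be extended to such models. On the Rosenbrock and proportional hazards examples used to demonstrate ABF, we prove that the approximate target does not exist for any step size. If the steps are bounded below, the output of a single fusion escapes to infinity as the number of particles $N$ grows. We then find the critical growth of $N$ for an explicit two-shard funnel with tail index $\alpha>1$. With $n$ equal steps, multinomial resampling at every step and $N=\lceil n^p\rceil$, $p>1$, ABF is consistent if $p<\min\{\alpha,\,1+2\alpha/3\}$ and escapes to infinity if $p$ is larger than this value. For $\alpha>3$, failure sets in while every incremental weight is still at most $1+o(1)$.

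## 1 Introduction

Fusion methods sample a product of densities $f\propto f_1\cdots f_C$ from draws of its factors. The exact methods of Dai et al. (2019, 2023) and Chan et al. (2023) weight coalescing Brownian paths by the exponential of a path integral of potentials $\phi^{(c)}$, which is costly to estimate without bias. Pagani et al. (2026) replace the integral by the trapezium rule. They prove that the resulting target is within $\mathcal O(\sqrt\Delta)$ of the exact one in total variation, where $\Delta$ is the step size, if the potentials are regular and bounded below.

They also run ABF on a proportional hazards model whose potentials, as they show, have no lower bound. With longer steps they observe a bias that grows with $N$, which they attribute to particles landing in the neck of a funnel. With shorter steps the results are accurate, and they suggest that ABF may apply beyond their theory if the steps are short enough. This leaves open what "short enough" means.

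Related instabilities are known elsewhere. The trapezium rule breaks down in path integrals with attractive singularities (Kole and De Raedt, 2001). Diffusion Monte Carlo suffers population explosions, which are suppressed in practice by cutoffs (Umrigar et al., 1993; Zen et al., 2016). The closest rigorous work that we know concerns Euler's scheme with superlinear drift. There, plain Monte Carlo converges although moments diverge, because the bad events are too rare to be sampled (Hutzenthaler and Jentzen, 2011), whereas multilevel Monte Carlo can diverge (Hutzenthaler et al., 2013). With resampling, a bad event must be sampled and its descendants must also survive. We are not aware of an earlier result that locates the resulting threshold.

Our contributions are:

1. **No fixed step is short enough.** On both the Rosenbrock and the proportional hazards examples of Pagani et al. (2026), the trapezium weights have infinite mean. A single fusion collapses as $N\to\infty$, for any unbiased resampling scheme, any positive resampling threshold and any step-size rule with a fixed floor (Theorem 1 and Proposition 1).
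2. **A sharp ceiling on $N$.** For an explicit funnel, with a uniform mesh and multinomial resampling at every step, we find the exact exponent that separates consistency from collapse (Theorem 2).
3. **A sharp remedy.** In the same setting, discarding initial draws of precision above $n^\beta$ removes the polynomial ceiling if $\beta<2/3$, and does not if $\beta>2/3$ (Corollary 1).

These results are asymptotic, and do not contradict the accuracy reported at moderate $N$.

Section 2 recalls ABF. Section 3 treats fixed tuning, Section 4 gives the ceiling, and Section 5 concludes. The proofs are in the appendices.

## 2 Approximate Bayesian Fusion

Let $f_1,\dots,f_C$, $C\ge2$, be positive, twice continuously differentiable densities on $\mathbb R^d$. Fix $T>0$ and positive definite matrices $\Lambda_c$. For a tuple $\theta=(\theta^{(1)},\dots,\theta^{(C)})$, let $\tilde\theta=(\sum_c\Lambda_c^{-1})^{-1}\sum_c\Lambda_c^{-1}\theta^{(c)}$. The coalescing diffusion is

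$$
\mathrm d\theta^{(c)}_t=\frac{\tilde\theta_t-\theta_t^{(c)}}{T-t}\,\mathrm dt+\Lambda_c^{1/2}\,\mathrm dW^{(c)}_t .
$$

It has Gaussian transitions, and its components meet at a point $\vartheta$ at time $T$. It is started from

$$
\nu(\mathrm d\theta)\propto\exp\Big\{-\frac1{2T}\sum_c(\theta^{(c)}-\tilde\theta)^\top\Lambda_c^{-1}(\theta^{(c)}-\tilde\theta)\Big\}\prod_cf_c(\theta^{(c)})\,\mathrm d\theta .
$$

The exact weight of a path is $\exp\{-\int_0^T\varphi(\theta_t)\,\mathrm dt\}$, where $\varphi(\theta)=\sum_c\phi^{(c)}(\theta^{(c)})$ and

$$
\phi^{(c)}=\tfrac12\nabla\log f_c^\top\Lambda_c\nabla\log f_c+\tfrac12\operatorname{Tr}(\Lambda_c\nabla^2\log f_c).
$$

Take a mesh $0=t_0<\dots<t_n=T$ with steps $\Delta_j=t_j-t_{j-1}$, and write $\theta_j$ for $\theta_{t_j}$. ABF starts from $N$ equally weighted particles, which we take to be independent draws from $\nu$. At step $j$ it resamples if the effective sample size $1/\sum_iW_i^2$ of the normalised weights is below $\tau N$. It then moves each particle by the exact transition and multiplies its weight by

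$$
w=\exp\big\{-\tfrac12\Delta_j\big(\varphi(\theta_{j-1})+\varphi(\theta_j)\big)\big\}. \tag{1}
$$

The output is the weighted empirical distribution $\hat f$ of the fused points $\vartheta$.

A resampling scheme is *unbiased* if particle $i$ has $NW_i$ offspring on average. This includes the residual and systematic schemes. We write $Z_\Delta$ for the mean of the product of the weights (1) along a single path. The approximate fusion measure of Pagani et al. (2026) is defined only if $Z_\Delta<\infty$.

## 3 Collapse under fixed tuning

The following assumption says that very negative potentials occur far from the origin, in regions that are not too unlikely.

**Assumption 1 (Neck).** For all large $r$ there are a point $x_r\in\mathbb R^d$ and a number $D(r)$, with $D(r)/r\to\infty$, such that for every $c$:

(i) $f_c\ge e^{-r}$ and $\phi^{(c)}\le-D(r)$ on the ball with centre $x_r$ and radius $e^{-r}$;

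(ii) for every fixed $K$, $\inf_{\|x\|\le K\sqrt r}\phi^{(c)}(x)\ge-o(D(r))$.

**Theorem 1 (Collapse).** *Let Assumption 1 hold.*

*(a) $Z_\Delta=\infty$ for every deterministic mesh.*

*(b) Fix $\tau\in(0,1]$ and $\Delta_{\min}\in(0,T)$. Run ABF with any unbiased resampling scheme and any mesh, possibly adaptive, in which the first step and all later steps except the last are at least $\Delta_{\min}$. Then, as $N\to\infty$,*

$$
\hat f\big(\|\vartheta\|\le\sqrt{\log N}\big)\to0\quad\text{in probability.}
$$

*Proof.* See Appendix A.1.

**Proposition 1.** *Assumption 1 holds, for any positive definite $\Lambda_c$, for the Rosenbrock subposteriors and the proportional hazards subposteriors of Pagani et al. (2026, Sections 6.2 and 6.4).*

*Proof.* See Appendix A.2.

The theorem therefore applies to each fusion at the bottom of their divide-and-conquer trees. It covers their adaptive step-size rule, with its floor, for every target value of the conditional effective sample size.

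## 4 The particle ceiling

Theorem 1 forces the mesh to be refined as $N$ grows. To find the necessary rate, take $C=d=2$, $\Lambda_c=I_2$ and $f_1=f_2\propto f_0$, where

$$
f_0(v,u)=\lambda(v)^{-\alpha/2}e^{-\lambda(v)u^2/2},\qquad \lambda(v)=\sqrt{1+v^2},\qquad\alpha>1. \tag{2}
$$

This is a funnel in which $u$ is Gaussian with a heavy-tailed precision $\lambda(v)$. It also satisfies Assumption 1, with $x_r=(e^{r/\alpha},0)$ and $D(r)=e^{r/\alpha}/4$.

We call $\lambda_0=\lambda\big((v_0^{(1)}+v_0^{(2)})/2\big)$ the *depth* of an initial tuple and of all its descendants. Its tail index under $\nu$ is $\alpha$ (Lemma 2).

**Theorem 2 (Particle ceiling).** *Run ABF on (2) with fixed $T$, $n$ equal steps, $N=\lceil n^p\rceil$ particles and multinomial resampling at every step ($\tau=1$). Let*

$$
p_\star=\min\{\alpha,\ 1+2\alpha/3\}.
$$

*The following limits hold in probability as $n\to\infty$.*

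*(a) If $1<p<p_\star$, then $\hat f(F)\to\int Ff$ for every bounded measurable $F$.*

*(b) If $p>p_\star$, then $\hat f(|v|\le n^{3/5}/2)\to0$.*

*For $p>\alpha$, the limit in (b) holds for every $\tau\in(0,1]$ and every unbiased resampling scheme.*

*Proof.* See Appendix B.4.

Thus ABF can be consistent although none of its targets exists, and adding particles turns a consistent algorithm into one that misses the posterior entirely. The restriction $p>1$ controls the variance, of order $n/N$, from $n$ rounds of multinomial resampling.

The exponent has a simple interpretation. At depth $n^s$, $s<1$, the effective step size is $h\asymp n^{s-1}$. The trapezium rule gives a family at that depth a spurious growth rate of order $h^3$ per step (Lemma 1), which matters over $n$ steps only if $s>2/3$. There are about $Nn^{-\alpha s}$ such families. Like a weakly advantageous mutation (Haldane, 1927), each should survive resampling with probability of order $h^3$. This suggests

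$$
p_\star=\min_{2/3\le s\le1}\{\alpha s+3(1-s)\}. \tag{3}
$$

For $\alpha<3$ the minimum is at $s=1$, and the collapse takes one step. For $\alpha>3$ it is at $s=2/3$. In that case, if $p_\star<p<\alpha$, the collapse is gradual: by (4) and Lemma 2 below, with high probability every weight (1) in the run is at most $1+o(1)$.

**Corollary 1 (Removing the ceiling).** *In the setting of Theorem 2, draw the initial particles from $\nu(\,\cdot\mid\lambda_0\le n^\beta)$. If $0<\beta<2/3$, conclusion (a) holds for every $p>1$. If $2/3<\beta\le1$, conclusion (b) holds for every $p>1+2\alpha/3$.*

*Proof.* See Appendix B.4.

## 5 Conclusion

The lower bound on the potentials cannot simply be dropped from the theory of ABF. On the two strongly non-Gaussian examples of Pagani et al. (2026), there is no approximate target for an error bound to describe. A guarantee must instead involve $N$ and $\Delta$ together. On the funnel (2), with multinomial resampling at every step, the critical number of steps is $N^{1/p_\star}$.

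We have not determined the behaviour at $p=p_\star$, the exact exponent when $\tau<1$, or the ceiling for the hazards model itself, whose funnel is parametrised on the logarithmic scale.

## References

- Chan, R. S. Y., Pollock, M., Johansen, A. M. and Roberts, G. O. (2023). Divide-and-conquer fusion. *J. Mach. Learn. Res.* 24.
- Creutz, M. and Freedman, B. (1981). A statistical approach to quantum mechanics. *Ann. Phys.* 132.
- Dai, H., Pollock, M. and Roberts, G. O. (2019). Monte Carlo fusion. *J. Appl. Probab.* 56.
- Dai, H., Pollock, M. and Roberts, G. O. (2023). Bayesian fusion: scalable unification of distributed statistical analyses. *J. R. Stat. Soc. B* 85.
- Haldane, J. B. S. (1927). A mathematical theory of natural and artificial selection, part V. *Proc. Camb. Phil. Soc.* 23.
- Hutzenthaler, M. and Jentzen, A. (2011). Convergence of the stochastic Euler scheme for locally Lipschitz coefficients. *Found. Comput. Math.* 11.
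- Hutzenthaler, M., Jentzen, A. and Kloeden, P. E. (2013). Divergence of the multilevel Monte Carlo Euler method for nonlinear stochastic differential equations. *Ann. Appl. Probab.* 23.
- Kole, J. S. and De Raedt, H. (2001). Quantum Monte Carlo method for attractive Coulomb potentials. arXiv:physics/0102015.
- Pagani, F., Johansen, A. M. and Roberts, G. O. (2026). Approximate Bayesian Fusion. arXiv:2610.41067.
- Umrigar, C. J., Nightingale, M. P. and Runge, K. J. (1993). A diffusion Monte Carlo algorithm with very small time-step errors. *J. Chem. Phys.* 99.
- Zen, A., Sorella, S., Gillan, M. J., Michaelides, A. and Alfè, D. (2016). Boosting the accuracy and speed of quantum Monte Carlo: size-consistency and time-step. arXiv:1605.08706.

## A Proofs from Section 3

Throughout the appendices, $K$ is a constant that may change between occurrences, and $\lesssim$, $\gtrsim$, $\asymp$ hide constants. We write "w.h.p." for "with probability tending to one".

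### A.1 Proof of Theorem 1 (Collapse)

The number of steps is bounded. Each transition is a bounded linear function of the current tuple and of a standard normal vector in $\mathbb R^{Cd}$, and it commutes with a common translation of the components. Hence there is $K_1\ge1$ with the following property.

(∗) If the initial components are within $\rho$ of a point $x$, and the normal vectors used so far have norm at most $\rho$, then the current components are within $K_1\rho$ of $x$.

**(a)** Take $x=x_r$ and $\rho=e^{-r}/K_1$. The premise of (∗) holds for the whole path with probability at least $e^{-Kr}$, by Assumption 1(i). The weight is then at least $e^{CTD(r)}$. So $Z_\Delta\ge e^{CTD(r)-Kr}$ for all large $r$, and this bound diverges.

**(b)** Let $r=\log N/\{2C(1+2d)\}$, with $x$ and $\rho$ as in (a). Independently for each particle, the premise of (∗) holds through the first step with probability $\gtrsim e^{-C(1+2d)r}=N^{-1/2}$. So w.h.p. some particle has first log weight at least $C\Delta_1D(r)$.

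Under $\nu$, differences between components have Gaussian tails. For a large constant $K_2\ge1$, the premise of (∗) therefore holds w.h.p. along every lineage with $x=\theta_0^{(1)}$ and $\rho=\rho_N:=K_2\sqrt{\log N}$.

Call a particle *near* if $\|\theta_0^{(1)}\|\le2K_1\rho_N$, and *far* otherwise. By Assumption 1(ii), near particles have first log weight at most $\Delta_1\,o(D(r))$. Their total normalised weight is thus at most $Ne^{-\Delta_{\min}D(r)}=o(1/N)$.

There are $o_P(N)$ far particles, and they carry at least half the weight, so the effective sample size is $o_P(N)$. If there is a second step, then w.h.p. resampling occurs, and by unbiasedness no near particle is selected. Every descendant of a far particle ends with $\|\vartheta\|>K_1\rho_N\ge\sqrt{\log N}$. ∎

### A.2 Proof of Proposition 1

**Rosenbrock.** Up to a constant,

$$
\log f_c(x)=-\tfrac12x_1^2-(x_2-x_1^2)^2-(x_3-x_2^2)^2-(x_4-x_1^2)^2-(x_5-x_4^2)^2 .
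$$

At $x_r=(\sqrt r,r,r^2,r,r^2)$ the four brackets vanish. There $f_c\asymp e^{-r/2}$, the gradient of $\log f_c$ has norm $\sqrt r$, and its Hessian is negative semidefinite with trace at most $-8r^2$. Hence $\phi^{(c)}(x_r)\le Kr-r^2/K$.

A displacement of $e^{-r}$ changes these polynomials by $o(1)$, so (i) holds with $D(r)\asymp r^2$. The Hessian has quadratic entries, so $\phi^{(c)}(x)\ge-K(1+\|x\|^2)$, which gives (ii).

**Proportional hazards.** The parameter is $x=(\beta_0,\beta_1,\log\gamma,\log\omega,u)$, with $u\in\mathbb R^G$. Up to a quadratic in its first three coordinates,

$$
\log f_c=\sum_i\delta_i\{\log\gamma+(\gamma-1)\log b_i+\eta_i\}-\mathcal H+s\Big\{(1-G)\log\omega-\frac{\omega^2}{1.28}-\frac{\|u\|^2}{2\omega^2}\Big\}.
$$

Here $\mathcal H=\sum_ie^{\eta_i}(b_i^\gamma-a_i^\gamma)$, the data satisfy $0\le a_i<b_i$ and $\delta_i\in\{0,1\}$, each $\eta_i-\beta_0$ is linear in $(\beta_1,u)$, and $s\in(0,1]$ is the shard's share of the prior.

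Let $x_r$ have $\log\omega=-r/2$ and all other coordinates zero. On the ball in (i), $\|u\|\lesssim\omega^2\asymp e^{-r}$. There $f_c\gtrsim1$ and the gradient of $\log f_c$ is bounded. The Hessian is bounded apart from a term $-s\omega^{-2}I_G$ in the $u$ block. This gives (i) with $D(r)\asymp e^r$, extending the calculation of Pagani et al. (2026) at $u=0$.

For (ii), let $E=e^{K(1+\|x\|)}$. The terms other than $\mathcal H$ have first and second derivatives bounded by $E$. Also $\partial_{\beta_0}\mathcal H=\mathcal H$, and all second derivatives of $\mathcal H$ are $\mathcal O((1+\gamma)^2\mathcal H)$. To see the latter, differentiate $b_i^\gamma$ directly if $a_i=0$, and differentiate $\int_{a_i}^{b_i}\gamma t^{\gamma-1}\mathrm dt$ otherwise. Therefore

$$
\phi^{(c)}\ge(\mathcal H-E)_+^2/K-KE(\mathcal H+1)\gtrsim-E^2 .
$$

When $\|x\|\lesssim\sqrt r$ we have $E^2=e^{\mathcal O(\sqrt r)}=o(e^r)$. ∎

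## B Proofs from Section 4

### B.1 Notation and technical lemmas

Let $\Delta=T/n$ and $L=\log^3n$, with $n$ large. The symbol $\tilde{\mathcal O}$ hides powers of $\log n$. A quantity is *negligible* if it is uniformly smaller than every power of $1/n$.

The common potential is $\phi=\phi_0+\phi_1$, where

$$
\phi_0=\tfrac12\lambda(\lambda u^2-1),\qquad\phi_1=\partial_v^2f_0/(2f_0).
$$

We have $\lambda\ge1$ and $|\lambda'|,|\lambda''|\le1$, and every derivative of $\log\lambda$ is bounded. Hence $\phi_1\ge\frac12\partial_v^2\log f_0\ge-K-u^2/4$, and for some constant $K_0$,

$$
\phi\ge\lambda(\lambda u^2/4-K_0). \tag{4}
$$

The first lemma is the classical ground state of the time-discretised harmonic oscillator (Creutz and Freedman, 1981).

**Lemma 1.** *Fix $\lambda$. Let $h=\Delta\lambda$, $\mu=\lambda\sqrt{1+h^2/4}$ and $\kappa(h)=h/2-\operatorname{arsinh}(h/2)$. If $u'\sim\mathcal N(u,\Delta)$, then*

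$$
\mathbb E\big[e^{-\Delta\{\phi_0(u)+\phi_0(u')\}/2}\,e^{-\mu u'^2/2}\big]=e^{\kappa(h)}e^{-\mu u^2/2}.
$$

*Moreover $\kappa$ is increasing, $\kappa(h)\sim h^3/48$ as $h\to0$, and $h\kappa'(h)\le3\kappa(h)$.*

*Proof.* The number $m=\mu+h\lambda/2=\lambda e^{\operatorname{arsinh}(h/2)}$ satisfies $1+\Delta m=(m/\lambda)^2$ and $m/(1+\Delta m)=m-h\lambda$. The Gaussian integral equals

$$
e^{h/2}(1+\Delta m)^{-1/2}\exp\Big\{-\tfrac12\Big(\frac{h\lambda}2+\frac m{1+\Delta m}\Big)u^2\Big\},
$$

which gives the identity. The last inequality holds because $\kappa'(h)/h^2$ is decreasing. ∎

From now on $\mu(v)$ denotes $\mu$ evaluated at $\lambda=\lambda(v)$. Write $\bar v=(v^{(1)}+v^{(2)})/2$ and

$$
E_m=\{m\le\bar v\le3m/2,\ \ |v^{(1)}-v^{(2)}|\le1,\ \ \max_c|u^{(c)}|\le m^{-1/2}/4\}.
$$

Call a path *regular* if initially $|v^{(1)}-v^{(2)}|,|u^{(1)}|,|u^{(2)}|\le\log n$, and if every step satisfies $\|\theta_{j+1}-\theta_j\|_\infty\le L\sqrt\Delta$. On a regular path,

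$$
|\lambda(v_j^{(c)})-\lambda_0|+|u_j^{(c)}|=\tilde{\mathcal O}(\sqrt n). \tag{5}
$$

**Lemma 2.** *For $m\ge2$, $\nu(\lambda_0\ge m)\lesssim m^{-\alpha}\lesssim\nu(E_m)$. For any resampling scheme, w.h.p. all paths generated by ABF are regular.*

*Proof.* Integrate out the $u^{(c)}$, and use $\lambda(\bar v)\le\lambda(v^{(c)})(1+|v^{(1)}-v^{(2)}|)$ together with the Gaussian factor in $\nu$. This shows that $\bar v$ has density $\lesssim\lambda(\bar v)^{-\alpha-1}$. The set $E_m$ has volume $\asymp1$, and the density of $\nu$ on it is $\asymp m^{-\alpha}$.

Since $Nn$ is polynomial in $n$, w.h.p. the initial bounds hold and every standard normal vector used has norm at most $\log n$. The half-difference $D_j=(\theta_j^{(1)}-\theta_j^{(2)})/2$ then satisfies

$$
D_{j+1}=\frac{n-j-1}{n-j}D_j+\mathcal O(\sqrt\Delta\log n).
$$

Dividing by $n-j-1$ and summing shows that the mean step $\mp D_j/(n-j)$ is $\mathcal O(\sqrt\Delta\log^2n)$. ∎

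**The truncated system.** Choose a cutoff $\lambda_{\max}\to\infty$ with $\lambda_{\max}\le n\log\log n$. Let $\Gamma_0$ be $\nu$ conditioned on the initial regularity bounds and on $\lambda_0\le\lambda_{\max}$.

Given a measure $\Gamma_j$ on paths, with mass $\hat Z_j$, draw $N$ independent paths from $\Gamma_j/\hat Z_j$ and extend each by one transition. Give path $i$ the weight $w_i$ in (1) if the new step is regular, and zero otherwise. Set

$$
\Gamma_{j+1}=\frac{\hat Z_j}N\sum_iw_i\,\delta_{\text{path }i},
$$

with $\Gamma_{j+1}=0$ if $\hat Z_j=0$.

By Lemma 2, this system can be coupled to agree w.h.p. with ABF at $\tau=1$ whenever $N\lambda_{\max}^{-\alpha}\to0$. The same holds for the algorithm of Corollary 1 when $\lambda_{\max}=n^\beta$.

Let $Q_jF=\mathbb E[wF(\theta_{0:j+1})\mid\theta_{0:j}]$. Writing $\mathbb E_j$ and $\operatorname{Var}_j$ for moments given the system up to step $j$, we have

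$$
\mathbb E_j\Gamma_{j+1}(F)=\Gamma_j(Q_jF),\qquad\operatorname{Var}_j\Gamma_{j+1}(F)\le\frac{\hat Z_j}N\|wF\|_\infty\,\Gamma_j(Q_j|F|). \tag{6}
$$

**The exact weights.** Let $k_t$ be the heat kernel on $\mathbb R^2$. The density of $\nu$ is $f_0(\theta^{(1)})f_0(\theta^{(2)})k_{2T}(\theta^{(1)}-\theta^{(2)})/\mathcal Z$ for a constant $\mathcal Z$. The coalescing diffusion is the Doob transform of two independent Brownian motions by $k_{2(T-t)}(\theta^{(1)}-\theta^{(2)})$.

Since $x\cdot\nabla\log f_0(x)\le0$, the diffusion with drift $\nabla\log f_0$ does not explode. By Girsanov's theorem, the symmetric Feynman–Kac semigroup with potential $\phi$ therefore fixes $f_0$. This gives the fusion identity of Dai et al. (2023) for our model:

$$
\mathbb E_\nu\big[e^{-\int_0^T\varphi}F(\vartheta)\big]=Z\int Ff,\qquad Z=\|f_0\|_2^2/\mathcal Z. \tag{7}
$$

**Lemma 3 (Shallow paths).** *Let $0<\varepsilon\le1/15$ and $\mathcal S=\{\lambda_0\le n^{2/3-\varepsilon}\}$. Then $\max_{j\le n}\mathbb E\,\Gamma_j(\mathcal S)\le Z+o(1)$.*

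*Proof.* By (5), the components of these paths stay in $\mathcal B=\{\lambda(v)\le2n^{2/3-\varepsilon},\ |u|\le n\}$. Define the symmetric kernel

$$
\mathcal T(x,y)=e^{-\Delta\{\phi(x)+\phi(y)\}/2}\,k_\Delta(y-x)\,\mathbf 1\{\|y-x\|_\infty\le L\sqrt\Delta\},
$$

and let $\psi=\lambda^{-\alpha/2}e^{-\mu u^2/2}\le f_0$. Fix $(v,u)\in\mathcal B$, and put $h=\Delta\lambda(v)$ and $z^2=\lambda(v)u^2$. Note that $\Delta\le h\lesssim n^{-1/3-\varepsilon}$.

If $|z|>\log n$, then $\mathcal T\psi$ is negligible. Indeed the weight is bounded by (4), and $|z|$ remains above $\frac12\log n$ after the step.

If $|z|\le\log n$, set $U=e^{-\Delta\phi/2}\psi$. At all points $(v',u')$ within one step, the first three $v$-derivatives of $\log f_0$ are $\tilde{\mathcal O}(1)$, and those of $\log(U/f_0)$ are $\tilde{\mathcal O}(h)$. By Taylor's theorem, averaging $U(v',u')$ over the symmetric step in $v$ gives

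$$
U(v,u')\exp\{\Delta\phi_1(v,u')+\tilde{\mathcal O}(\Delta h+\Delta^{3/2})\}.
$$

Also $\phi_1(v,u')=\phi_1(v,u)+\tilde{\mathcal O}(\sqrt h)$. The terms in $\phi_1$ therefore cancel against those in the weight, up to $\tilde{\mathcal O}(\Delta\sqrt h)$. Lemma 1, applied to the step in $u$, yields $\mathcal T\psi\le e^{\kappa(h)+\tilde{\mathcal O}(\Delta\sqrt h)}\psi$.

Thus, throughout $\mathcal B$,

$$
\mathcal T\psi\le(1+o(1/n))\,\psi+\text{negligible}.
$$

By (4), $\mathcal T1\le e^{h(K-z^2/8)}$. So $\mathcal T1\le1-\Delta/2$ when $|z|$ exceeds a constant. For the remaining $z$, we have $\mathcal T1\le2$ and $\psi\gtrsim n^{-\alpha/2}$. It follows that $\bar\psi=(\psi+n^{-\alpha-2})\mathbf 1_{\mathcal B}$ satisfies

$$
\mathbf 1_{\mathcal B}\mathcal T\bar\psi\le(1+o(1/n))\,\bar\psi .
$$

Splitting again at $|z|=\log n$ shows that $f_0\mathbf 1_{\mathcal B}\le(1+o(1))\bar\psi$. Hence $\psi_j=(\mathbf 1_{\mathcal B}\mathcal T)^j(f_0\mathbf 1_{\mathcal B})\le(1+o(1))\bar\psi$ for all $j\le n$. By (6), the Doob transform and Young's inequality,

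$$
\mathbb E\,\Gamma_j(\mathcal S)\le\frac{1+o(1)}{\mathcal Z}\langle\psi_j,\,k_{2(T-t_j)}*\psi_j\rangle\le\frac{1+o(1)}{\mathcal Z}\|\bar\psi\|_2^2\le Z+o(1),
$$

where $k_0$ is the point mass at zero. ∎

For deep paths we use the test function

$$
\Psi(\theta)=\exp\Big\{-\tfrac12\sum_c\mu(v^{(c)})(u^{(c)})^2\Big\}\le1,
$$

evaluated at the current state.

**Lemma 4 (Deep paths).** *Consider regular paths with $n^{3/5}\le\lambda_0\le n\log\log n$ and $j\le n/4$. Let $h=\Delta\lambda_0$, $\bar h=\min(h,1)$ and $g=2\kappa(h)$. The following hold uniformly.*

*(a) $Q_j\Psi=\exp\{g+\tilde{\mathcal O}(gn^{-1/10}+n^{-1})\}\,\Psi$, up to a negligible additive error.*

*(b) $w\le B$ and $Q_j1\le1-\bar h/2+B\bar h\Psi^2$, where $B=Ke^{Kh}\ge1$. In particular $B=\tilde{\mathcal O}(1)$, and $B$ is bounded when $h\le1$.*

*(c) If $h\le1$ and the exponent in (a) is at most $g^+\ge0$ at this depth, then $Q_0\cdots Q_{j-1}1\lesssim e^{jg^+}$.*

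*Proof.* By (5), $\lambda(v^{(c)})=\lambda_0(1+\tilde{\mathcal O}(n^{-1/10}))$. Write $u=(u^{(1)},u^{(2)})$ and $z=\sqrt{\lambda_0}\,\|u\|$.

(b) By (4), $w\le e^{h(3K_0-z^2/9)}$. If $z^2\ge9(3K_0+1)$, this is at most $e^{-h}\le1-\bar h/2$. Otherwise $\Psi^2\ge e^{-K(1+h)}$ and $w-1+\bar h/2\le K\bar he^{Kh}$.

(a) A regular step changes $z$ by at most $2L\sqrt h$. If $z>L^2$, both sides are therefore negligible, so assume $z\le L^2$.

At negligible cost, restrict the normal vector driving the step to have norm at most $\log n$. Each coordinate of the mean step is at most $(\log n+jL\sqrt\Delta)/(n-j)\le L\sqrt\Delta/2$ in size, so the step is then regular. We make three changes to $\log(w\Psi)$, each of size $\tilde{\mathcal O}(\Delta)$.

- We drop $\phi_1$, which is $\tilde{\mathcal O}(1)$ at both ends of the step.
- We replace the new values of $v^{(c)}$ by the old ones. Since $|\lambda'|\le1$, this costs $\tilde{\mathcal O}(\sqrt\Delta/\lambda_0)=o(\Delta)$.
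- We replace the new $u$ by $u+\sqrt\Delta\,\xi$, with $\xi$ standard normal. The true step has mean $\mathcal O(\Delta\|u\|)$ and covariance $\Delta(I_2+\mathcal O(\Delta))$, so the two differ by $\tilde{\mathcal O}(\Delta/\sqrt{\lambda_0})$. The relevant gradient is $\tilde{\mathcal O}(\sqrt{\lambda_0})$.

Lemma 1 now gives the exponent $\sum_c\kappa(\Delta\lambda(v^{(c)}))$. This equals $g(1+\tilde{\mathcal O}(n^{-1/10}))$, because $h\kappa'\le3\kappa$.

(c) Let $x_j=Q_0\cdots Q_{j-1}1$ and $y_j=Q_0\cdots Q_{j-1}\Psi$. Parts (a) and (b) give

$$
y_{j+1}\le e^{g^+}y_j+n^{-5}x_j,\qquad x_{j+1}\le(1-h/2)x_j+Bhy_j .
$$

By induction, $y_j\le(1+j/n)e^{jg^+}$ and $x_j\le4Be^{jg^+}$. ∎

### B.2 Consistency below the ceiling

**Proposition 2.** *Let $p>1$ and $0<\varepsilon\le1/15$. Suppose that either $\lambda_{\max}\le n^{2/3-\varepsilon}$, or $\lambda_{\max}=n^{1-3\varepsilon}$ and $p+(3\alpha+5)\varepsilon<p_\star$. Then $\Gamma_n(F(\vartheta))\to Z\int Ff$ in probability for every bounded measurable $F$.*

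*Proof.* Divide the paths outside $\mathcal S$ into $\mathcal O(\log n)$ classes $\mathcal D_m=\{m<\lambda_0\le2m\}$, where $m=2^in^{2/3-\varepsilon}<\lambda_{\max}$ and $i\ge0$. Give class $\mathcal D_m$ the deadline

$$
J_m=\lceil n^{-4\varepsilon}(n/m)^3\rceil\le2n^{1-\varepsilon}.
$$

Modify the system by giving this class zero weight after step $J_m$. We first prove the limit for the modified system. We then show that w.h.p. every class dies out before its deadline takes effect.

On $\mathcal D_m$, the exponent in Lemma 4(a) is $o(1/J_m)$. Lemmas 3 and 4(c) therefore give, for all $j\le n$,

$$
\mathbb E\,\Gamma_j(\mathcal D_m)\lesssim\Gamma_0(\mathcal D_m),\qquad\mathbb E\hat Z_j\lesssim1. \tag{8}
$$

**Convergence of the modified system.** Let $\mathcal K_R$ be the set of paths that have stayed in the ball of radius $R$ about the origin. Put $F_n=F(\vartheta)\mathbf 1_{\mathcal K_R}$ and $F_j=Q_jF_{j+1}$. The potential is bounded on the ball, so $|F_j|\le K_R\mathbf 1_{\mathcal K_R}$ for a constant $K_R$. For the same reason, $e^{-K_Rt_j}\Gamma_j(\mathcal K_R)$ is a nonnegative supermartingale if $K_R$ is large enough. Hence $\max_j\Gamma_j(\mathcal K_R)=\mathcal O_P(1)$.

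By (6) and (8), the martingale $M_j=\Gamma_j(F_j)$ has predictable variation

$$
\lesssim N^{-1}\sum_{j<n}\hat Z_j\,\Gamma_j(\mathcal K_R)=\mathcal O_P(n/N).
$$

Lenglart's inequality gives $\max_j|M_j-M_0|\to0$ in probability. By dominated convergence,

$$
M_0\to\mathbb E_\nu\big[e^{-\int_0^T\varphi}F(\vartheta);\ \sup_t\|\theta_t\|\le R\big].
$$

Let $Z_R>0$ be this limit when $F=1$. By (7), $Z_R\uparrow Z$. Only paths in $\mathcal S$ remain at step $n$, so Lemma 3 gives $\limsup_n\mathbb E\,\Gamma_n(\mathcal K_R^c)\le Z-Z_R$. Letting $R\to\infty$ and using (7) proves the limit.

Taking $F=1$ and $R=1$ also gives $\hat Z_j\gtrsim M_j$. So there is a constant $a\in(0,1/24]$ such that w.h.p.

$$
\min_{j\le n}\hat Z_j\ge8a. \tag{9}
$$

**Extinction of a deep class.** Fix a class $\mathcal D=\mathcal D_m$. Write $J=J_m$, $h=\Delta m$ and $x_j=N\Gamma_j(\mathcal D)$. For $j<J$, Lemma 4 gives on $\mathcal D$, with a constant $B\ge1$,

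$$
Q_j\Psi\le\Psi+o(1/J),\qquad Q_j1\le1-h/2+Bh\Psi^2 .
$$

For a scale $1\le r\le J$, define

$$
\delta=\min\Big\{1,\frac a{Brh}\Big\},\qquad q=\frac{\Psi+\delta}r\,\mathbf 1_{\mathcal D},\qquad y=Q_jq,\qquad X_j=N\Gamma_j(q).
$$

If $\delta<1$, then $r^2(y-q)\le o(1)+a\Psi^2-a/(2B)$ on $\mathcal D$. If $\delta=1$, then $r^2(y-q)\le o(1)+a\Psi^2$ and $r^2q^2\ge\Psi^2+1$. In both cases $y\le q+aq^2-2b/r^2$ on $\mathcal D$, where $b=a/(8B)$.

In particular $0\le y\le3$ and $y\le(1+1/r)q$. The map $t\mapsto t-at^2$ has slope at least $1/2$ on $[0,3]$, so

$$
y-ay^2\le q-br^{-2}\mathbf 1_{\mathcal D}. \tag{10}
$$

Apply Jensen's inequality to the move of each selected ancestor. This gives

$$
\mathbb E_je^{-X_{j+1}}\ge(1-\pi)^N,\qquad\pi=\Gamma_j\big((1-e^{-\hat Z_jy})/\hat Z_j\big).
$$

Suppose that $\hat Z_j\ge8a$ and $x_j\le aN$. Since $(1-e^{-ty})/t$ decreases in $t$, we have $\pi\le\Gamma_j(y-2ay^2)\le1/8$. By Cauchy–Schwarz, $\pi^2\le\Gamma_j(y)^2\le a\Gamma_j(y^2)$. Thus $-\log(1-\pi)\le\pi+\pi^2\le\Gamma_j(y-ay^2)$, and (10) yields

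$$
\mathbb E_je^{-X_{j+1}}\ge e^{-X_j}(1+bx_j/r^2). \tag{11}
$$

Without those two conditions, Jensen's inequality still gives

$$
\mathbb E_je^{-X_{j+1}}\ge e^{-(1+1/r)X_j}\ge e^{-X_j}-1/r. \tag{12}
$$

Let $\sigma$ be the first $j$ with $\hat Z_j<8a$. By (8), the expected number of $j<J$ with $x_j>aN$ is $\lesssim x_0J/N\le x_0$. Sum (11) and (12) over $j<\sigma\wedge J$, using (12) only on those steps. The total increase of $e^{-X_j}$ is at most $1-e^{-X_0}\le2x_0/r$. Moreover $x_j\le r$ implies $x_j\le aN$ and $X_j\le2$. We obtain

$$
\mathbb E\sum_{j<\sigma\wedge J}\frac{x_j}r\,\mathbf 1\{x_j\le r\}\lesssim x_0 .
$$

Next, $\min(x,1)\le2x/J+2\sum_r(x/r)\mathbf 1\{x\le r\}$, where $r$ runs over the powers of two in $[1,J]$. Together with (8), this gives

$$
\mathbb E\sum_{j<\sigma\wedge J}\min(x_j,1)\lesssim x_0\log n .
$$

For $j<\sigma$, the class supplies an ancestor at step $j+1$ with conditional probability at most $\min\{1,x_j/(8a)\}$. To be present at its deadline, it must do so at all $J$ steps. Writing $m=n^s$ and using Lemma 2,

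$$
\mathbb P\big(\Gamma_J(\mathcal D)>0,\ \sigma\ge J\big)\lesssim\frac{x_0\log n}J\lesssim n^{p+4\varepsilon-\alpha s-3(1-s)}\log n .
$$

For $2/3-\varepsilon\le s\le1$, equation (3) implies $\alpha s+3(1-s)\ge p_\star-\alpha\varepsilon$. The probability is therefore $\lesssim n^{-\varepsilon}\log n$. A union bound over the classes, together with (9), shows that w.h.p. no deadline takes effect. ∎

### B.3 Takeover above the ceiling

**Proposition 3.** *Let $2/3<s<1$, $2n^s\le\lambda_{\max}\le n\log\log n$ and $p>\alpha s+3(1-s)$. Then w.h.p. $\Gamma_n(\lambda_0\le n^{3/5})=0$.*

*Proof.* Let $\mathcal S=\{\lambda_0\le n^{3/5}\}$ and $\mathcal D=\{\lambda_0\ge n^s\}$. Put

$$
g_0=2\kappa(\Delta n^s)\asymp n^{-3(1-s)},\qquad J=\lceil g_0^{-1}\log^2n\rceil .
$$

Since $s>2/3$, $J$ is smaller than $n$ by a power of $n$. The exponent in Lemma 4(a) is therefore at least $g_0-o(1/J)$ on $\mathcal D$, and at most $g_0+o(1/J)$ at the depths between $\mathcal S$ and $\mathcal D$. By Lemma 3 with $\varepsilon=1/15$ and Lemma 4(c),

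$$
\mathbb E\,\Gamma_j(\mathcal D^c)\lesssim e^{jg_0},\qquad j\le J. \tag{13}
$$

**Growth of the deep class.** Let $B=\tilde{\mathcal O}(1)$ be a uniform value of the constant in Lemma 4(b). On $\mathcal D$, Lemma 4(a) and (b) give

$$
Q_j(\Psi-n^{-2})\ge\big(e^{g_0-o(1/J)}-Bn^{-2}\big)\Psi-n^{-2},
$$

where the term $n^{-2}\bar h/2$ has absorbed the negligible error. Hence $\chi=(\Psi-n^{-2})_+\mathbf 1_{\mathcal D}$ satisfies $Q_j\chi\ge e^{g_1}\chi$ for some $g_1=g_0-o(1/J)>0$.

Let $S_j=\Gamma_j(\chi)$. By Lemma 2, $S_0\asymp\Gamma_0(\mathcal D)\asymp n^{-\alpha s}$. Consider the martingale

$$
\Pi_j=\prod_{i<j}\frac{S_{i+1}}{\mathbb E_iS_{i+1}},
$$

stopped at the first time $\sigma$ that it leaves $[1/2,2]$. For $i\le j\le J$ with $j<\sigma$,

$$
S_j\ge\tfrac14e^{g_1(j-i)}S_i. \tag{14}
$$

By (6),

$$
\mathbb P(\sigma\le J)\le4\,\mathbb E(\Pi_{\sigma\wedge J}-1)^2\le\frac{16B}N\,\mathbb E\sum_{j<\sigma\wedge J}\frac{\Gamma_j(\mathcal D^c)+\Gamma_j(\mathcal D)}{S_j}. \tag{15}
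$$

**Control of the resampling noise.** By (13) and (14), the terms in $\mathcal D^c$ contribute $\lesssim J/S_0$ to the last expectation in (15).

For the other terms, let $H_j=\Gamma_j(\mathbf 1_{\mathcal D}/\bar h)$, recalling that $\bar h$ is constant along a path. Lemma 4(b) and the bound $\Psi^2\le\chi+n^{-2}$ on $\mathcal D$ give

$$
\mathbb E_jH_{j+1}\le H_j-\tfrac14\Gamma_j(\mathcal D)+BS_j .
$$

Divide by the nondecreasing sequence $S_j^*=\max_{i\le j}S_i$ and sum. Since $H_0/S_0\lesssim n^{1-s}\le J$, we find

$$
\mathbb E\sum_{j<J}\frac{\Gamma_j(\mathcal D)}{S_j^*}\le4\Big(\frac{H_0}{S_0}+BJ\Big)=\tilde{\mathcal O}(J).
$$

Before $\sigma$ we have $S_j\ge S_j^*/4$, by (14). So (15) yields

$$
\mathbb P(\sigma\le J)=\tilde{\mathcal O}\big(n^{\alpha s+3(1-s)-p}\big)\to0 .
$$

**Elimination of the shallow class.** By (14), w.h.p. $\hat Z_J\ge S_J\ge\exp(\tfrac12\log^2n)$. Lemma 3 gives $\Gamma_J(\mathcal S)=\mathcal O_P(1)$. The conditional probability that the next resampling selects any path in $\mathcal S$ is at most $N\Gamma_J(\mathcal S)/\hat Z_J=o_P(1)$. Depth is inherited, so no such path reappears. ∎

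### B.4 Proofs of Theorem 2 (Particle ceiling) and Corollary 1

**The case $1<p<p_\star$.** Choose $\varepsilon\le1/15$ with $p+(3\alpha+5)\varepsilon<p_\star$, and take $\lambda_{\max}=n^{1-3\varepsilon}$. Then $N\lambda_{\max}^{-\alpha}\to0$, so ABF agrees w.h.p. with the truncated system. Apply Proposition 2 to $F$ and to $1$, and take the ratio.

**The case $p_\star<p\le\alpha$.** Take $\lambda_{\max}=n\log\log n$, so that again $N\lambda_{\max}^{-\alpha}\to0$. Here $p>1+2\alpha/3$, and Proposition 3 applies with $s$ close to $2/3$. By (5), every output particle then has $|v|>n^{3/5}/2$.

**The case $p>\alpha$.** Allow any $\tau\in(0,1]$ and any unbiased scheme. Let $m=n^{1+\varepsilon}$, with $\varepsilon>0$ so small that $p>\alpha(1+\varepsilon)+\varepsilon$.

A particle starts in $E_m$, and still has $\max_c|u^{(c)}|\le m^{-1/2}/4$ after one step, with probability $\gtrsim m^{-\alpha}/(m\Delta)$. So w.h.p. there is such a particle. For it, $\phi\le-m/4$ for both components at both ends of the step, and its log weight is $\gtrsim n^\varepsilon$.

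By (4), particles of depth at most $n$ have log weight at most $K$, so their total normalised weight is negligible. The other particles number $o_P(N)$. As in Appendix A.1, w.h.p. resampling occurs and leaves only particles of depth above $n$. Equation (5) completes the proof of Theorem 2.

**Corollary 1.** Take $\lambda_{\max}=n^\beta$. For $\beta<2/3$, apply the first case of Proposition 2. For $\beta>2/3$, apply Proposition 3 with $s\in(2/3,\beta)$ close to $2/3$, and then (5). ∎
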